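# Explicit sampling points for weighted mixed Wiener classes in $L_2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $0<p\le2$ and $\alpha>(1-1/p)_+$. We construct, in deterministic polynomial time, $n$ points from which basis pursuit recovers the unit ball of $\mathcal A_p^\alpha(\mathbb T^d)$ in $L_2$ with error at most $n^{-(\alpha+1/p-1/2)}$ times a power of $\log n$. This is the order of the Gelfand numbers, up to the exponent of the logarithm. The main step is a deterministic choice of rows of the Fourier matrix that attains the Gelfand numbers of $\mathrm{id}:\ell_p^N\to\ell_2^N$ up to a power of $\log N$, for each fixed $1<p\le2$. For $\ell_1^N$ the loss is $\exp(O((\log\log N)^3))$.

**Outline**

1. Introduction
2. Gelfand numbers
3. Separating families
4. Sampling numbers

## 1. Introduction

### Weighted mixed Wiener spaces

Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(\theta)=e^{2\pi i\theta}$. The space $\mathcal A_p^\alpha=\mathcal A_p^\alpha(\mathbb T^d)$ has the quasi-norm

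$$\|f\|_{\mathcal A_p^\alpha}=\Big(\sum_{\mathbf k\in\mathbb Z^d}\prod_{i=1}^d(1+|k_i|)^{\alpha p}|\hat f(\mathbf k)|^p\Big)^{1/p}.$$

For $\alpha>(1-1/p)_+$ its elements have absolutely convergent Fourier series. We put $\lambda=\frac1p-\frac12$.

### Sampling and Gelfand numbers

- The sampling number $\varrho_n(\mathcal A_p^\alpha)_2$ is the least worst-case $L_2$ error on the unit ball that can be reached with $n$ function values and an arbitrary reconstruction map.
- The Gelfand number $c_n$ of an operator is the least norm of its restriction to a subspace of codimension less than $n$.

**Proposition 1** ([1, Moeller], [2, Jahn, Ullrich and Voigtlaender], [3, Moeller, Stasyuk and Ullrich]; see also [4]). *For $0<p\le2$ and $\alpha>(1-1/p)_+$,*

$$n^{-(\alpha+\lambda)}(\log n)^{(d-1)\alpha}\asymp c_n(\mathrm{id}:\mathcal A_p^\alpha\to L_2)\lesssim\varrho_n(\mathcal A_p^\alpha)_2\lesssim n^{-(\alpha+\lambda)}(\log n)^{(d-1)\alpha+3(\alpha+\lambda)}.$$

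### Motivation

- The upper bound rests on the restricted isometry property of random Fourier matrices, for which the sample count was recently reduced in [5]. It does not exhibit a point set, and no efficient test is known that certifies a given draw.
- Deterministic Fourier sampling schemes use about $s^2$ samples for stable recovery of $s$-sparse spectra [6, 7]. Inserted into the argument of [2], they give half of the main rate. Li and Nakos [7] discuss the difficulty of obtaining a subquadratic count.
- Explicit restricted isometries with $m$ rows, not required to be Fourier rows, reach sparsity $m^{1/2+\varepsilon_0}$ in [8] and $m^{2/3-o(1)}$ in [9]. For the Walsh system, Cheraghchi and Indyk [10] obtain a nearly linear sample count with a weaker error guarantee.
- Random selection gives proportional sets of characters on whose span the $L_1$ and $L_2$ norms agree up to logarithms [11, 12]. The explicit subspaces of Guruswami, Lee and Razborov [13] come from expander codes and have distortion $(\log N)^{O(\log\log\log N)}$.

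We show that the non-linear rate can be reached without randomness, in the whole range of Proposition 1.

**Theorem 2.** *Fix $d\in\mathbb N$, $0<p\le2$ and $\alpha>(1-1/p)_+$. There is a deterministic algorithm that, given $n\ge2$, computes at most $n$ rational points of $\mathbb T^d$ in time $n^{O(1)}$, and a reconstruction $R_n$ from the values at these points, such that*

$$\sup_{\|f\|_{\mathcal A_p^\alpha}\le1}\|f-R_nf\|_{L_2}\lesssim n^{-(\alpha+\lambda)}(\log n)^{\gamma}.\tag{1}$$

*The map $R_n$ solves $O((\log n)^d)$ basis pursuit problems of polynomial size. The exponent $\gamma$ and the implied constants depend only on $d,p,\alpha$.*

The exponent $\gamma$ obtained here is very large. We determine neither the optimal power of the logarithm nor a restricted isometry property.

### Notation

The letter $C$ denotes absolute constants, and $C_r$ constants depending on $r$. Both may change from line to line. The symbol $\mathbb E$ denotes an average, and $\|\theta\|$ is the distance from $\theta$ to $\mathbb Z$.

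An object attached to $\mathbb Z_N$ is *explicit* if it is computed deterministically in time polynomial in $N$. The degree may depend on the fixed exponent $p$ or $r$. We abbreviate

$$\Lambda=\log\log N.$$

For $x\in\mathbb C^{\mathbb Z_N}$, a measure $\nu$ on $\mathbb Z_N$ and $X\subset\mathbb Z_N$, put

$$f_x(t)=\sum_kx_ke(kt/N),\qquad\hat\nu(h)=\sum_t\nu(t)e(ht/N),\qquad\|f\|_X=\max_{t\in X}|f(t)|,$$

with $\|f\|_\emptyset=0$. The moduli of the entries of $x$, in decreasing order, are $x_1^*\ge x_2^*\ge\dots$

## 2. Gelfand numbers

**Theorem 3.** *Let $N\ge16$ and $1\le n\le N$.*

*(i) For fixed $1<p\le2$ there is an explicit $X\subset\mathbb Z_N$ with $|X|\le n$ such that, for all $x$,*

$$\|x\|_2\le C_p(\log N)^C\big(\|f_x\|_X+N^{1-1/p}n^{-1/2}\|x\|_p\big).\tag{2}$$

*(ii) There is an explicit $X\subset\mathbb Z_N$ with $|X|\le n$ such that, for all $x$,*

$$\|x\|_2\le(\log N)^C\|f_x\|_X+\exp(C\Lambda^3)\,n^{-1/2}\|x\|_1.\tag{3}$$

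For $1<p\le2$ and $n\le N/2$, the Gelfand numbers of $\mathrm{id}:\ell_p^N\to\ell_2^N$ have order $\min\{1,N^{1-1/p}n^{-1/2}\}$ [14]. Thus (2) is optimal up to the logarithm, even among arbitrary linear measurements. By (3) and Lemma 16 below, basis pursuit recovers every $s$-sparse vector from $s\exp(C\Lambda^3)$ explicit Fourier samples.

Part (i) also gives a constructive form of the selection theorems in [11, 12] for the trigonometric system, with a larger power of the logarithm.

**Corollary 4.** *Let $X\subset\{0,\dots,N-1\}$ be the set in Theorem 3(i) for $p=4/3$. Every trigonometric polynomial $g$ with frequencies in $\{0,\dots,N-1\}\setminus X$ satisfies*

$$\|g\|_{L_2(\mathbb T)}\le(\log N)^C\,\frac Nn\,\|g\|_{L_1(\mathbb T)}.$$

*Proof.* For $x_k=g(\theta-k/N)$, the function $f_x$ vanishes on $X$ and $\|x\|_2=\sqrt N\|g\|_{L_2}$. Raise (2) to the power $4/3$ and integrate over $\theta$. This gives $\|g\|_{L_2}\le(\log N)^C\sqrt{N/n}\,\|g\|_{L_{4/3}}$. Now use $\|g\|_{L_{4/3}}^2\le\|g\|_{L_1}\|g\|_{L_2}$. ∎

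**Idea of proof of Theorem 3.** We bound $\sqrt j\,x_j^*$ separately for each dyadic $j$. A measure with about $j$ atoms separates many of the $j$ leading frequencies, and about $n/j$ shifts of it suppress the other frequencies. This combination of isolation and noise reduction follows [15]; see also [13]. The use of linear hashing to produce sample sets follows [10].

Several measures are needed, and their number is the loss. When $j$ is close to $N$, polylogarithmically many suffice. For smaller $j$ we need $\exp(C\Lambda^3)$ measures, but we choose the shifts so that their errors cancel.

### Separating families

Until the proof of Theorem 3, and throughout Section 3, $N$ is a sufficiently large prime.

**Definition 5.** A set $S\subset\mathbb Z_N$ is *$W$-separated* by a probability measure $\nu$ if

$$\sum_{k\in S}|\hat\nu(l-k)|\le W\qquad\text{for all }l\in\mathbb Z_N.$$

A list $\nu_1,\dots,\nu_D$ of probability measures, each with at most $Wj$ atoms, is a *$(j,W)$-family* if every $T\subset\mathbb Z_N$ with $|T|=j$ has subsets $S_y$, $W$-separated by $\nu_y$, with $\mathbb E_y|S_y|\ge j/W$.

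The list has *width* $\eta$ if each $\nu_y$ comes with a *direction* $h\ne0$ such that $\|th/N\|\le\eta$ on $\operatorname{supp}\nu_y$.

The next two propositions are proved in Section 3.

**Proposition 6.** *For $1\le j\le N$ there is an explicit list of $D\le\exp(C\Lambda^3)$ probability measures, of width $j/N$ and with at most $2j$ atoms each, with the following property. Every $T$ with $|T|\le j$ has subsets $S_y$, $3$-separated by $\nu_y$, with $\mathbb E_y|S_y|\ge|T|/(\log N)^C$.*

**Proposition 7.** *For $Ne^{-\Lambda^8}\le j\le N$ there is an explicit $(j,(\log N)^C)$-family of length at most $(\log N)^C$ and width $25(j/N)^{1/\Lambda^2}$.*

### One level

The shifts are chosen by the greedy method of Spencer [16].

**Lemma 8.** *Let $J$ functions $G:\mathbb Z_N\to\mathbb C$ be given with $\mathbb EG=0$, $\mathbb E|G|^2\le1$ and $|G|\le\sqrt M$. In time polynomial in $N,J,M$ one finds $z_1,\dots,z_M$ such that each of them satisfies*

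$$\Big|\frac1M\sum_{i=1}^MG(z_i)\Big|\le\frac{C\log(2J)}{\sqrt M}.$$

*Proof.* Consider the potential

$$\sum_G\ \sum_{\epsilon^4=1}\exp\Big(M^{-1/2}\sum_{i\le s}\operatorname{Re}\big(\epsilon G(z_i)\big)\Big).$$

Since $e^u\le1+u+u^2$ on $[-1,1]$, a uniformly chosen next point multiplies it by at most $1+1/M$ on average. Choose a minimizing point at each step. The final potential is at most $4eJ$, which gives the bound. Evaluating the potential to relative accuracy $1/M$ only changes $C$. ∎

Let $S$ be $W$-separated by $\nu$, and let $\zeta$ be another probability measure. Write $\zeta^\circ(h)=\hat\zeta(h)$ for $h\ne0$ and $\zeta^\circ(0)=0$. Given $x$, choose $|c_k|=1$ with $c_kx_k=|x_k|$, and put

$$w(l)=\sum_{k\in S}c_k\,\hat\nu(l-k)\,\zeta^\circ(l-k).\tag{4}$$

Set $g(t)=\sum_{k\in S}c_ke(-kt/N)$. Then

$$\int f_xg\,d(\nu*\zeta)=\sum_{k\in S}|x_k|+\sum_lx_lw(l),\qquad\int|g|^2d(\nu*\zeta)\le W|S|.$$

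Hence, whenever $X\supset\operatorname{supp}(\nu*\zeta)$,

$$\Big|\sum_{k\in S}|x_k|+\sum_lx_lw(l)\Big|\le\sqrt{W|S|}\,\|f_x\|_X.\tag{5}$$

**Lemma 9.** *Let $j\le n\le N$. An explicit $(j,W)$-family of length $D$ yields an explicit $X$ with $|X|\le2DWn$ and*

$$\sqrt j\,x_j^*\le CW^2\big(\|f_x\|_X+n^{-1/2}\log N\,\|x\|_1\big)\qquad\text{for all }x.$$

*Proof.* Apply Lemma 8 to the non-constant characters, with $M=\lceil n/j\rceil$. The resulting empirical measure $\zeta$ satisfies $|\zeta^\circ|\le C\log N\sqrt{j/n}$. Let $X$ be the union of the supports of the measures $\nu_y*\zeta$.

Let $T$ index the $j$ largest entries of $x$. Some $\nu_y$ $W$-separates a set $S\subset T$ with $|S|\ge j/W$. In (5) we then have $\sum_{k\in S}|x_k|\ge jx_j^*/W$ and $\|w\|_\infty\le CW\log N\sqrt{j/n}$. ∎

### Cancellation between the measures

Put $V=\lceil e^{\Lambda^4}\rceil$ and fix a prime $N_1\in[N/V,2N/V]$. For $k\in\{0,\dots,N-1\}$ let $k^\flat=\lfloor N_1k/N\rfloor\in\mathbb Z_{N_1}$. After one of a few dilations, this rounding does not shrink a sparse set by much.

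**Lemma 10.** *There is an explicit list of at most $(\log N)^C$ non-zero $a\in\mathbb Z_N$ such that every $T$ with $1\le|T|\le Ne^{-\Lambda^7}$ satisfies $|(aT)^\flat|\ge|T|/(\log N)^C$ for some $a$ in the list.*

*Proof.* Take the $(j_*,W)$-family of Proposition 7 for $j_*=\lceil Ne^{-\Lambda^7}\rceil$. Its width is $\eta\le50e^{-\Lambda^5}$. The list consists of the inverses of its directions.

By averaging, every set of size at most $N/2$ misses at least half of some translate of $T$. Hence at most $3j_*/|T|$ translates of $T$ cover a set of size $j_*$. That set has a subset of size at least $j_*/W$ which is $W$-separated by a member $\nu$ of the family. Separation passes to subsets and translates. Therefore some $S\subset T$ with $|S|\ge|T|/(3W)$ is $W$-separated by $\nu$.

Let $h$ be the direction of $\nu$ and $a=h^{-1}$. If $(ak)^\flat=(ak')^\flat$, then $k-k'=vh$ with $|v|\le V$, so

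$$|\hat\nu(k-k')|\ge1-2\pi V\eta\ge\tfrac12.$$

Thus $k\mapsto(ak)^\flat$ is at most $2W$-to-one on $S$. ∎

**Lemma 11.** *Let $r\ge4$ be even, let $r'=r/(r-1)$, and let $N$ be large in terms of $r$. Suppose $n\le N$ and $1\le j\le ne^{-\Lambda^7}$. There is an explicit $X$ with $|X|\le n(\log N)^C$ and*

$$\sqrt j\,x_j^*\le C_r(\log N)^C\big(\|f_x\|_X+N^{1/r}n^{-1/2}\|x\|_{r'}\big)\qquad\text{for all }x.\tag{6}$$

*Proof.* **Step 1: the measures.** Take $\nu_1,\dots,\nu_D$ from Proposition 6 for $N_1$ and $j$. Regard them as measures on $\{0,\dots,N_1-1\}\subset\mathbb Z_N$. Put $\Phi_y(\theta)=\sum_t\nu_y(t)e(t\theta)$, so that $\hat\nu_y(h)=\Phi_y(h/N)$, and define

$$m_y(\tau)=\frac1N+\max_{0\le v<V}|\hat\nu_y(\tau+v)|.$$

For $0\le v<V$, the number $(l-k+v)/N$ lies within $3/N_1$ of $(l^\flat-k^\flat)/N_1$. Interpolating $\Phi_y$ with the Dirichlet kernel at the multiples of $1/N_1$ gives

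$$m_y(l-k)\le\frac1N+C\sum_{|i|\le N_1/2}\frac{|\Phi_y((l^\flat+i-k^\flat)/N_1)|}{1+|i|}.$$

Suppose that rounding is injective on $S$ and that $S^\flat$ is $3$-separated by $\nu_y$ in $\mathbb Z_{N_1}$. Summing over $k$ yields

$$\sum_{k\in S}m_y(l-k)\le C\log N\qquad\text{for all }l.\tag{7}$$

**Step 2: the shifts.** Let $M=\lceil n/(Dj)\rceil$, which is at least $V$, and let $\mu=Cr\log N/\sqrt M$. We choose empirical measures $\zeta_1,\dots,\zeta_D$ of $M$ points each, in this order. To $\zeta_y$ we attach the functions

$$g_{y,\tau}(v)=\frac{\hat\nu_y(\tau+v)\,\zeta_y^\circ(\tau+v)}{m_y(\tau)},\qquad0\le v<V,\quad\tau\in\mathbb Z_N.$$

We require

$$|\zeta_y^\circ|\le\mu,\qquad|\mathbb E_v\,g_{y,\tau}(v)\Pi(v)|\le\mu^rV^{-1/2}\tag{8}$$

for all $\tau$ and all products $\Pi$ of $r-1$ factors, each of the form $g_{y',\tau'}$ or $\overline{g_{y',\tau'}}$ with $y'<y$.

The average in (8) equals $\mu^{r-1}V^{-1/2}\int G\,d\zeta_y$, where

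$$G(z)=V^{-1/2}\sum_{0\le v<V}\beta_v\,e((\tau+v)z/N).$$

Here the $\beta_v$ do not depend on $\zeta_y$, satisfy $|\beta_v|\le1$, and vanish if $\tau+v\equiv0$. So $\mathbb EG=0$, $\mathbb E|G|^2\le1$ and $|G|\le\sqrt V\le\sqrt M$. Together with the non-constant characters there are at most $N^{2r}$ such functions. Lemma 8 therefore provides $\zeta_y$.

**Step 3: a moment bound.** Let $u_y$ lie in the absolutely convex hull of $\{g_{y,\tau}/\mu:\tau\in\mathbb Z_N\}$, and put $U_y=u_1+\dots+u_y$. We claim that

$$\big(\mathbb E_v|U_D|^r\big)^{1/r}\le C_r\sqrt D.\tag{9}$$

Since $|u_y|\le1$, Taylor's formula gives

$$|U_y|^r\le|U_{y-1}|^r+r\operatorname{Re}\big(u_y\overline{U_{y-1}}\,|U_{y-1}|^{r-2}\big)+r^2(|U_{y-1}|+1)^{r-2}.$$

Expand the middle term and use (8). Its average is at most $rD^{r-1}V^{-1/2}\le1$, because $\log D\le C\Lambda^3$ and $\log V\ge\Lambda^4$. Consequently $\Xi=\max_y(\mathbb E_v|U_y|^r)^{1/r}$ satisfies $\Xi^r\le D+Dr^2(\Xi+1)^{r-2}$. This proves (9).

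**Step 4: conclusion.** The set $X_0=\bigcup_y\operatorname{supp}(\nu_y*\zeta_y)$ has at most $2jDM\le4n$ points. Let $X$ be the union of the sets $aX_0$, with $a$ from Lemma 10.

Let $T$ index the $j$ largest entries of $x$. Replacing $f_x(t)$ by $f_x(at)$ permutes $x$ and replaces $T$ by $aT$. We may thus assume $|T^\flat|\ge j/(\log N)^C$ and work with $X_0$.

Apply Proposition 6 to $T^\flat$ and select one preimage of each point. This gives sets $S_y\subset T$ that satisfy (7), with $\mathbb E_y|S_y|\ge j/(\log N)^C$. Define $w_y$ by (4) from $S_y,\nu_y,\zeta_y$. For each $l$,

$$w_y(l+v)=\sum_{k\in S_y}c_k\,m_y(l-k)\,g_{y,l-k}(v).$$

Apply (7) and (9), and sum the $r$-th powers over $l$. We obtain

$$\|\mathbb E_yw_y\|_r\le C_rN^{1/r}\frac{\mu\log N}{\sqrt D}\le C_r(\log N)^2N^{1/r}\sqrt{j/n}.$$

By (7), inequality (5) holds for each $y$ with $W=C\log N$. Averaging it over $y$ and applying Hölder's inequality gives (6). ∎

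### Proof of Theorem 3

For bounded $N$ take $X=\emptyset$.

We next reduce to primes. Take a prime $N^*\in(N,2N]$ and put $\psi(t)=\lfloor tN/N^*\rfloor$ for $0\le t<N^*$. This map is onto $\mathbb Z_N$ and at most two-to-one. Let $\tilde x$ be the coefficient vector of $f_x\circ\psi$ on $\mathbb Z_{N^*}$. Then $\|\tilde x\|_2$ and $\|x\|_2$ agree up to a factor $\sqrt2$. Moreover,

$$e(k\psi(t)/N)=e(kt/N^*)\,e\big(-ku/(NN^*)\big),\qquad u=tN\bmod N^*.$$

Every exponential $u\mapsto e(\theta u)$ on $\{0,\dots,N^*-1\}$ has discrete Fourier coefficients of $\ell_1$ norm at most $C\log N$. Hence $\|\tilde x\|_p\le C\log N\,\|x\|_p$ for $p=1$, and by interpolation for $1\le p\le2$. A set $X$ for $N^*$ thus gives the set $\psi(X)$ for $N$.

Now let $N$ be a large prime. We use

$$\|x\|_2^2\le\sum_{j\text{ dyadic}}j(x_j^*)^2$$

and take the union of the sets constructed for the individual $j$.

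For (i), choose an even $r\ge4$ with $r'\le p$. By Hölder's inequality,

$$\|x\|_1\le N^{1/r}\|x\|_{r'}\le N^{1-1/p}\|x\|_p.$$

So it suffices to obtain (6) for each dyadic $j$. There are three cases.

- If $j\le ne^{-\Lambda^7}$, use Lemma 11.
- If $Ne^{-\Lambda^8}\le j\le n$, use Lemma 9 and Proposition 7.
- Otherwise $j>n$ or $ne^{-\Lambda^7}<j<Ne^{-\Lambda^8}$. No samples are needed, since $\sqrt j\,x_j^*\le j^{1/r-1/2}\|x\|_{r'}\le N^{1/r}n^{-1/2}\|x\|_{r'}$.

This proves (2) with $n(\log N)^C$ points.

For (ii), use Lemma 9 and Proposition 6 when $j\le n$, and $\sqrt j\,x_j^*\le\|x\|_1/\sqrt j$ when $j>n$. This proves (3) with $n\exp(C\Lambda^3)$ points.

Finally, divide $n$ by the respective oversampling factor and round down. This only enlarges $C$ in (2) and in the last term of (3). If the result is zero, take $X=\emptyset$ and use $\|x\|_2\le\|x\|_p\le\|x\|_1$. ∎

## 3. Separating families

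Put

$$\ell=\lceil2000\log_2\log N\rceil,\qquad Q=2^\ell(\log N)^2.$$

By the prime number theorem, $[Q,2Q]$ contains $\lfloor\log N\rfloor$ disjoint sets $\mathcal P_1,\mathcal P_2,\dots$ of $2^\ell$ primes each. We denote these primes by $\mathfrak p$.

### Products of primes

The next lemma is an entropy form of the reconstruction argument of Nisan and Wigderson [17] and Trevisan [18]. It uses the weak designs of [19]. Using the products $L_i(y)$ themselves as outputs is the idea of [20].

**Lemma 12.** *Let $b\in\mathbb N$ and $m\le\log N$. In time polynomial in $2^{b\ell}$ one computes squarefree integers $L(y)$ and $L_i(y)$, for $y\in\{0,1\}^{b\ell}$ and $1\le i\le m$, with the following properties.*

*(a) $L(y)$ is a product of one prime from each of $\mathcal P_1,\dots,\mathcal P_m$. The number $L_i(y)$ is a product of at most $me^{\ell/b}$ primes from $\mathcal P_1\cup\dots\cup\mathcal P_{i-1}$.*

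*(b) Let $\Psi$ be a real function on the squarefree integers. Suppose that $\partial_{\mathfrak p}\Psi(L)=\Psi(L)-\Psi(L\mathfrak p)$ does not increase when $L$ is replaced by a squarefree multiple not divisible by $\mathfrak p$. Then*

$$\Psi(1)-\mathbb E_y\Psi(L(y))\ge\sum_{i=1}^m\mathbb E_y\,\mathbb E_{\mathfrak p\in\mathcal P_i}\,\partial_{\mathfrak p}\Psi(L_i(y)).$$

*Proof.* Split the $b\ell$ coordinates into $\ell$ groups of size $b$. A uniformly random transversal $E$ of these groups satisfies

$$\mathbb E\,2^{|E\cap E'|}=(1+1/b)^\ell\le e^{\ell/b}$$

for every fixed transversal $E'$. By exhaustive search we can therefore choose transversals $E_1,\dots,E_m$ successively with $\sum_{i'<i}2^{|E_i\cap E_{i'}|}\le me^{\ell/b}$.

Index $\mathcal P_i$ by $\{0,1\}^\ell$, let $\mathfrak p_i(y)$ be the prime indexed by $y|_{E_i}$, and put $L(y)=\prod_i\mathfrak p_i(y)$. Let $L_i(y)$ be the product of the distinct primes $\mathfrak p_{i'}(y')$ with $i'<i$ and $y'=y$ outside $E_i$. This gives (a).

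The number $L_i(y)$ is a multiple of $\mathfrak p_1(y)\cdots\mathfrak p_{i-1}(y)$ and is independent of $\mathfrak p_i(y)$. Telescoping $\Psi(1)-\Psi(L(y))$ gives (b). ∎

We apply this to two entropies. For a probability density $\phi$ on $\mathbb T$ put

$$\operatorname{Ent}\phi=\int\phi\log\phi\ge0,\qquad P_L\phi(\theta)=\frac1L\sum_{a=0}^{L-1}\phi(\theta+a/L).$$

Fractions with small prime denominators were used to obtain small Fourier coefficients in [21].

**Lemma 13.** *Let $\phi$ be a probability density that is constant on the arcs $[a/K,(a+1)/K)$, where $K\ge2$. Then $\Psi(L)=\operatorname{Ent}P_L\phi$ satisfies the hypothesis of Lemma 12(b), and*

$$\mathbb E_{\mathfrak p\in\mathcal P_i}\big(\operatorname{Ent}\phi-\operatorname{Ent}P_{\mathfrak p}\phi\big)\ge-\log\Big(\Big(\int\sqrt\phi\Big)^2+C2^{-\ell}\log K\Big).$$

*Proof.* The decrement $\partial_{\mathfrak p}\Psi(L)$ is the relative entropy of $P_L\phi$ with respect to $P_{\mathfrak p}P_L\phi$. Applying $P_{L'}$, with $L\mid L'$, to both densities cannot increase it. This proves the first claim.

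Put $g=\sqrt\phi$. By Jensen's inequality and the periodicity of $P_{\mathfrak p}\phi$,

$$\int\phi\log\frac{\phi}{P_{\mathfrak p}\phi}\ge-2\log\int g\sqrt{P_{\mathfrak p}\phi}=-2\log\int(P_{\mathfrak p}g)\sqrt{P_{\mathfrak p}\phi}\ge-\log\|P_{\mathfrak p}g\|_{L_2}^2.$$

The operator $P_{\mathfrak p}$ keeps the frequencies divisible by $\mathfrak p$, and $\xi\ne0$ has at most $\log_2|\xi|$ prime factors. Hence

$$\mathbb E_{\mathfrak p}\|P_{\mathfrak p}g\|_{L_2}^2\le\hat g(0)^2+2^{-\ell}\sum_{\xi\ne0}|\hat g(\xi)|^2\log_2|\xi|.$$

Let $\tilde g$ be the normalized discrete Fourier transform of the $K$ values of $g$. Then $|\hat g(\xi)|\le|\tilde g(\xi)|K/(\pi|\xi|)$. The frequencies $aK<|\xi|\le(a+1)K$ therefore carry squared mass at most $a^{-2}$ for $a\ge1$. So the last sum is at most $C\log K$, and Jensen's inequality finishes the proof. ∎

**Lemma 14.** *Let $\log Q\le\kappa\le\log N$. There is an explicit list of products $L'\le e^{40\kappa}$ of our primes, indexed by $2\ell^2$ bits, with the following property. Let $F\subset\mathbb Z$ have diameter at most $N$ and at most $e^\kappa$ elements. On average over $L'$, at least half of $F$ lies in residue classes modulo $L'$ that contain at most $\sqrt Q$ elements of $F$.*

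*Proof.* Take the numbers $L_i(y)$ of Lemma 12, with $b=\ell$ and with $m$ a power of two in $[6\kappa/\log Q,12\kappa/\log Q]$. Then $\log L_i(y)\le em\log(2Q)\le40\kappa$.

Let $Z$ be uniform on $F$ and let $\Psi(L)=H(Z\mid Z\bmod L)$ be the conditional Shannon entropy. Then $\partial_{\mathfrak p}\Psi(L)=H(Z\bmod\mathfrak p\mid Z\bmod L)$, so Lemma 12(b) applies.

Consider a class with more than $\sqrt Q$ elements. Two independent elements of it agree modulo a random $\mathfrak p\in\mathcal P_i$ with probability at most $Q^{-1/2}+2^{-\ell}\log_2N\le2Q^{-1/2}$. By Jensen's inequality, the residue modulo $\mathfrak p$ has average entropy at least $\frac13\log Q$ on this class.

If $\delta$ is the average fraction of $F$ in such classes, Lemma 12(b) gives $\kappa\ge\frac13m\delta\log Q$. Thus $\delta\le1/2$. ∎

### Proof of Proposition 6

We construct multipliers $a$ for which many of the points $ak/N$, $k\in T$, are $1/j$ apart. The construction alternately shortens a circle, using Lemma 13, and repairs the resulting collisions, using Lemma 14.

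**The projections.** Let $q=q_1/q_2$, where $q_1,q_2$ are products of our primes. Let $a_q=q_2q_1^{-1}\in\mathbb Z_N$. On $A=T\times[0,1)$, equipped with counting measure times Lebesgue measure, define

$$\pi_q(k,u)=\frac{a_qk+u/q}{N}\in\mathbb T.$$

We use three facts.

- The image $\pi_q(A)$ is a union of $|T|$ arcs of length $1/(qN)$, and $\pi_{q/L}=L\pi_q$.
- Two points $(k,u),(k',u')$ lie in the same fibre of $\pi_q$ exactly when $u-u'=qi$ and $a_q(k-k')\equiv-i$ for an integer $i$. So a fibre is labelled by distinct integers, in a set of diameter less than $1/q$. The fibres of $\pi_{qL'}$ are the residue classes of these labels modulo $L'$.
- Each *cell* $\{k\}\times[i/q_2,(i+1)/q_2)$ is mapped onto one of the $q_1N$ standard arcs of length $1/(q_1N)$.

We maintain $q$ and a union of cells $A_*\subset A$ on which $\pi_q$ has fibres of size at most $\sqrt Q$. Initially $q_1=q_2=1$ and $A_*=A$. The values of $q$ will not depend on $T$. Put

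$$\Delta=\log\frac{qN}j,\qquad m=\Big\lfloor\frac{\Delta}{10\log(2Q)}\Big\rfloor.$$

If $m<200$, we stop. Otherwise we perform the following round. We check below that $0\le\Delta\le\log N$ and $q_1\le N$ throughout.

**Shortening.** We may assume $A_*\ne\emptyset$. Let $Y$ be uniform on $A_*$, and let $\phi$ be the density of $\pi_q(Y)$. Its support has measure at most $e^{-\Delta}$. Apply Lemma 12 with $b=\ell$ and $\Psi(L)=\operatorname{Ent}P_L\phi$.

We have $\log L_i(y)\le em\log(2Q)\le\Delta/2$. Hence $P_{L_i(y)}\phi$ is a step function on at most $N^3$ equal arcs, and its support has measure at most $e^{-\Delta/2}\le2^{-\ell}$. This measure bounds $(\int\sqrt{P_{L_i(y)}\phi})^2$. Lemmas 12 and 13 give

$$\Psi(1)-\mathbb E_y\Psi(L(y))\ge m(\log Q-4\Lambda).\tag{10}$$

Let $n_L(Y)$ be the size of the fibre of $\pi_{q/L}|_{A_*}$ through $Y$. The density of $\pi_{q/L}(Y)$ has entropy $\Psi(L)$, and its value at $\pi_{q/L}(Y)$ is $qNn_L(Y)/(L|A_*|)$. Therefore

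$$\Psi(L)=\log\frac{qN}{L|A_*|}+\mathbb E\log n_L(Y).$$

Combine this with (10), $L(y)\le(2Q)^m$, $m\ge200$ and $\log Q\ge2000\Lambda$. We obtain

$$\mathbb E_y\mathbb E\log n_{L(y)}(Y)\le\tfrac12\log Q+5m\Lambda\le\frac{m\log Q}{200}.$$

Put $\kappa=m\log Q/100$. Choose $L=L(y)$ uniformly and discard all fibres of $\pi_{q/L}$ with more than $e^\kappa$ points. By Markov's inequality, at least half of $A_*$ remains on average.

**Repairing.** The labels of each remaining fibre have diameter at most $L/q\le N$. Choose $L'$ uniformly from Lemma 14, and keep the classes with at most $\sqrt Q$ elements. Again at least half remains on average. Replace $(q_1,q_2)$ by $(q_1L',q_2L)$. Fibre sizes are constant on the new cells, so the new $A_*$ is a union of cells.

**Counting the rounds.** We have $m\log Q\le\log L\le\Delta/10$, $\log L'\le0.4\,m\log Q$ and $m\log Q\ge\Delta/12$. The new value of $\Delta$ therefore lies in $[0.9\Delta,0.95\Delta]$. It follows that there are at most $\lceil20\Lambda\rceil$ rounds, and that $\log q_1\le0.04\cdot20\log N$, as required.

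A round uses $3\ell^2$ bits. Enumerating all bit strings produces $\exp(O(\Lambda^3))$ final values of $q$. They satisfy

$$j\le qN\le j(2Q)^{2000},\qquad\mathbb E|A_*|\ge4^{-\lceil20\Lambda\rceil}|T|.$$

**The measures.** For a final $q$, let $S\subset T$ be maximal such that the points $a_qk/N$, $k\in S$, have mutual distances at least $1/j$. Then $\pi_q(A)$ is covered by $|S|$ arcs of length $3/j$. Its measure is at least $|A_*|/(qN\sqrt Q)$. Hence $\mathbb E|S|\ge|T|/(\log N)^C$.

Let $\nu$ be the law of $a_q(u-u')$, with $u,u'$ independent and uniform on $\{0,\dots,j-1\}$. Then $\hat\nu(h)=F_j(a_qh/N)$, where

$$F_j(\theta)=\Big(\frac{\sin\pi j\theta}{j\sin\pi\theta}\Big)^2\le\min\{1,(2j\|\theta\|)^{-2}\}.\tag{11}$$

By (11), $S$ is $3$-separated by $\nu$. The direction $a_q^{-1}$ gives width $j/N$. ∎

### Passing to a smaller group

**Lemma 15.** *Let $j\le N$ with $\log(N/j)\le(\log N)^{1/5}$, and let $N'$ be the least prime above $\exp\sqrt{\log N}$. There is an explicit integer $j'$ with $j/(8N)\le j'/N'\le j/N$ and the following property.*

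*From a $(j',W')$-family in $\mathbb Z_{N'}$ of length $D'$ and width $\eta'\ge1/N'$, one computes in polynomial time a $(j,(\log N)^CW')$-family in $\mathbb Z_N$ of length at most $(\log N)^CD'$ and width $5\sqrt{\eta'}$.*

*Proof.* Let $B$ be the least even integer with $B\ge2N/N'$, and put $j'=\lceil j/(2B)\rceil$. Then $B\le4N/N'\le j/2$ and $j/2\le Bj'\le j$. This gives the bounds on $j'$.

**Construction.** Apply Lemma 12 with $b=15000$ and $m=\lceil(\log N)^{1/4}\rceil$. There are at most $(\log N)^C$ numbers $L=L_i(y)$. Since $e^{\ell/b}\le(\log N)^{1/5}$, each satisfies $L\le N'/4\le N/B$.

For each such $L$ and each $\nu'$ in the given family, let $\nu$ be the law of

$$L\big(u-u'+\lfloor Nt'/N'\rfloor\big)\in\mathbb Z_N.$$

Here $u,u'$ are uniform on $\{0,\dots,B-1\}$, the variable $t'\in\{0,\dots,N'-1\}$ has law $\nu'$, and all three are independent. The measure $\nu$ has at most $2W'j$ atoms. If $w\equiv Lh\pmod N$ and $|w|\le N/2$, then

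$$|\hat\nu(h)|\le F_B(w/N)\big(|\hat\nu'(w)|+2\pi|w|/N\big).\tag{12}$$

**Choice of $L$.** Let $|T|=j$, and let $\phi$ be the density of $(k+\vartheta)/N$ for uniform $(k,\vartheta)\in T\times[0,1)$. Then $\operatorname{Ent}\phi=\log(N/j)$. By Lemma 12(b), some $L=L_i(y)$ has average decrement at most $(\log N)^{-1/20}$.

Lemma 13 applied to $P_L\phi$ now shows $\int\sqrt{P_L\phi}=1-o(1)$, uniformly in $T$. By the Cauchy–Schwarz inequality, $\|P_L\phi-1\|_{L_1}\le1/4$ for large $N$. The density of $L(k+\vartheta)/N$ has the same $L_1$ distance from $1$.

Split $\mathbb T$ into $B$ equal half-open arcs. At least $B/2$ of them have probability at least $1/(2B)$ under this density. At least $B/4$ of those have indices of the same parity. Join each of the latter to its predecessor.

We obtain at least $B/4$ disjoint arcs $I$ of length $2/B$. Since $L/N\le1/B$, each contains $Lk/N$ for all $k$ in some set $T_I\subset T$ of size $j'$.

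**Separation.** For $k\in T_I$ write $Lk\equiv v_k\pmod N$, with the $v_k$ among $N'$ consecutive integers. Apply the given family to their residues modulo $N'$. For each $\nu'$ this gives subsets $S_I\subset T_I$. Their union $S$ has average size at least $Bj'/(4W')\ge j/(8W')$.

Fix $l$, and let $w_k\equiv L(l-k)$ with $|w_k|\le N/2$. These integers are distinct. By (11), the second term of (12) contributes at most $CNB^{-2}\log N\le1$ to $\sum_{k\in S}|\hat\nu(l-k)|$.

On each $T_I$ the integer $w_k+v_k$ takes at most two values. Hence $\sum_{k\in S_I}|\hat\nu'(w_k)|\le2W'$, and the first term contributes at most

$$2W'\sum_I\sup_{\theta\in I}F_B(Ll/N-\theta)\le CW'.$$

So $S$ is $CW'$-separated by $\nu$. For the other values of $L$ take $S=\emptyset$. This costs a factor $(\log N)^C$ in the average.

**Width.** We may assume $\eta'\le1$. Let $h'$ be the direction of $\nu'$. By Dirichlet's theorem there are $1\le i\le(\eta')^{-1/2}$ and $w\equiv ih'\pmod{N'}$ with $|w|\le\sqrt{\eta'}N'$. We have $w\ne0$ because $N'$ is prime. For $h=L^{-1}w$ and $t\in\operatorname{supp}\nu$,

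$$\|th/N\|\le B|w|/N+\|t'w/N'\|\le5\sqrt{\eta'}.\qquad∎$$

### Proof of Proposition 7

Keep $\Lambda=\log\log N$ fixed. Starting from $(N,j)$, apply the passage $(N,j)\mapsto(N',j')$ of Lemma 15 as long as the logarithm of the current prime exceeds $\Lambda^{45}$.

Each step multiplies the double logarithm of the prime by at most $2/3$. The number $s$ of steps therefore satisfies $2^s\le\Lambda^2$. At every stage the logarithm of the inverse density is at most $\Lambda^8+s\log8\le\Lambda^9$, so the lemma applies. All primes that occur are large when $N$ is large.

In the last group use Proposition 6. Its length and its constant $W$ are at most $\exp(C(\log\Lambda)^3)\le\log N$, and its width is at most $j/N$.

Now lift the family back through the $s$ steps. The losses multiply to at most $(\log N)^{C(1+2/3+4/9+\cdots)}$. The width becomes at most $25(j/N)^{2^{-s}}\le25(j/N)^{1/\Lambda^2}$. ∎

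## 4. Sampling numbers

### Basis pursuit

Let $r\ge4$ be even, and take $X$ from Theorem 3(i) with exponent $r'$. Combining (2) with $\|h\|_{r'}\le\|h\|_1^{1-2/r}\|h\|_2^{2/r}$ gives

$$\|h\|_2\le Kn^{-1/2}\|h\|_1\qquad\text{whenever }f_h|_X=0,\tag{13}$$

where

$$K=C_r(\log N)^C(N/n)^{1/(r-2)}.\tag{14}$$

The following null space argument is standard [22].

**Lemma 16.** *Suppose that (13) holds with some constant $K$. Let $x^\#$ minimize $\|z\|_1$ subject to $f_z|_X=f_x|_X$. Then, for $0<u\le1$,*

$$\|x-x^\#\|_2\le(4Kn^{-1/2})^{2/u-1}\|x\|_u.$$

*If $x$ has at most $n/(16K^2)$ non-zero entries, then $x^\#=x$.*

*Proof.* Put $h=x-x^\#$ and $s=\lfloor n/(16K^2)\rfloor$. Let $T$ index the $s$ largest entries of $x$. By (13), $\|h_T\|_1\le\|h\|_1/4$. Minimality gives $\|h\|_1\le2\|h_T\|_1+2\|x_{T^c}\|_1$. With Stechkin's inequality,

$$\|h\|_1\le4\|x_{T^c}\|_1\le4(s+1)^{1-1/u}\|x\|_u.$$

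Both claims follow, the first by another application of (13). ∎

### Decomposition into hyperbolic layers

We use a sparse grid expansion in terms of differences, of the type studied in [23]. From now on, implied constants may depend on $d,p,\alpha$.

Fix a prime $b>\alpha$, and let $G_m\subset\mathbb T$ be the uniform grid with $b^{m+1}$ points. Let $I_m$ be piecewise Lagrange interpolation of degree $b$ at these points, on the intervals of length $b^{-m}$, and put $I_{-1}=0$. For $m\ge1$ let $\nabla_m$ be the forward difference of order $b+1$ with step $b^{-m-1}$. Let $\nabla_0$ be the identity.

For $m\ge1$, consider $(I_m-I_{m-1})f$ on an interval of level $m-1$. Up to scaling, it is a fixed linear function of the $b^2+1$ values of $f$ on $G_m$ in that interval. It vanishes on polynomials of degree at most $b$, so it factors through the differences of order $b+1$ of those values. Hence

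$$(I_m-I_{m-1})f=B_m(\nabla_mf|_{G_m}),\qquad\|B_m:L_2(G_m)\to L_2(\mathbb T)\|\lesssim1,$$

where $G_m$ carries normalized counting measure. This also holds for $m=0$.

Take tensor products, using distinct primes $b_1,\dots,b_d>\alpha$ in the $d$ coordinates. The grid $G_{\mathbf m}$ is then a cyclic group of order

$$N_{\mathbf m}=\prod_{i=1}^db_i^{m_i+1}.$$

Identify it with $\mathbb Z_{N_{\mathbf m}}$, and write $\nabla_{\mathbf m}f|_{G_{\mathbf m}}=f_{x^{\mathbf m}}$. Put $\beta=(1-1/p)_+$ and $u=\min\{p,1\}$. For $\|f\|_{\mathcal A_p^\alpha}\le1$ we claim

$$\|x^{\mathbf m}\|_u\lesssim N_{\mathbf m}^{-(\alpha-\beta)}.\tag{15}$$

Indeed, the entries of $x^{\mathbf m}$ are sums of $\hat f(\mathbf k)\delta_{\mathbf m}(\mathbf k)$ over residue classes, where the multiplier of $\nabla_{\mathbf m}$ satisfies

$$|\delta_{\mathbf m}(\mathbf k)|\lesssim\prod_{i=1}^d\min\Big\{1,\frac{1+|k_i|}{b_i^{m_i+1}}\Big\}^{b_i+1}.$$

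For $p\le1$ this is at most $N_{\mathbf m}^{-\alpha}\prod_i(1+|k_i|)^\alpha$ up to a constant, and the $p$-triangle inequality gives (15). For $p>1$, use Hölder's inequality and

$$\sum_{\mathbf k}|\delta_{\mathbf m}(\mathbf k)|^{p'}\prod_i(1+|k_i|)^{-\alpha p'}\lesssim N_{\mathbf m}^{1-\alpha p'},$$

which holds because $1/p'<\alpha<b_i+1$.

The tensor interpolants converge uniformly to $f$. By (15), we obtain the expansion

$$f=\sum_{\mathbf m\in\mathbb N_0^d}B_{\mathbf m}f_{x^{\mathbf m}},\tag{16}$$

which converges absolutely in $L_2$.

### Proof of Theorem 2

Let $M\ge16$ be an integer and put $\omega=(\alpha+\lambda)/(\alpha-\beta)$, which exceeds $1$. Choose an even $r\ge4$ with

$$\frac{2/u-1}{r-2}\le\alpha-\beta.$$

We obtain $R_nf$ by replacing each $x^{\mathbf m}$ in (16) with an approximation. As in [1], there are three ranges.

**The range $N_{\mathbf m}\le M$.** Sample $f$ on all of $G_{\mathbf m}$. This determines $x^{\mathbf m}$ exactly.

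**The range $M<N_{\mathbf m}\le M^\omega$.** Take the set $X_{\mathbf m}\subset G_{\mathbf m}$ of at most $M$ points from Theorem 3(i), with exponent $r'$. Evaluate $\nabla_{\mathbf m}f$ on it, which takes $O(M)$ values of $f$, and apply basis pursuit.

Since $1/u-1/2=\lambda+\beta$, Lemma 16 together with (14) and (15) bounds the $\ell_2$ error by a constant times

$$(\log M)^{C/u}M^{-(\alpha+\lambda)}\Big(\frac{N_{\mathbf m}}M\Big)^{\frac{2/u-1}{r-2}-(\alpha-\beta)}\le(\log M)^{C/u}M^{-(\alpha+\lambda)}.$$

**The range $N_{\mathbf m}>M^\omega$.** Use zero. By (15), these terms contribute at most a constant times

$$\sum_{N_{\mathbf m}>M^\omega}N_{\mathbf m}^{-(\alpha-\beta)}\lesssim M^{-(\alpha+\lambda)}(\log M)^{d-1}.$$

The first two ranges contain $O((\log M)^d)$ indices. The method therefore uses $O(M(\log M)^d)$ samples and has error $O(M^{-(\alpha+\lambda)}(\log M)^{d+C/u})$. All groups involved have order at most $M^\omega$, so the points are computed in time polynomial in $M$.

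Choosing $M=\lfloor cn/(\log n)^d\rfloor$ with a small $c>0$ proves (1) for large $n$. For the remaining $n$ take $R_n=0$. ∎

### Linear and non-linear sampling numbers

For $p=1$, every linear method that uses $n$ samples has error at least of order $n^{-\alpha}(\log n)^{(d-1)\alpha}$, by the estimate for the Kolmogorov numbers in [24]. The points of Theorem 2 give $n^{-\alpha-1/2}(\log n)^\gamma$. The full gain of $\frac12$ in the main rate is thus attained by an explicit point set, in every dimension and for every $\alpha>0$.

## References

[1] M. Moeller. *Gelfand and sampling numbers for weighted mixed Wiener classes in $L_2$.* Talk, Mathematical Signal and Image Analysis, 21 March 2023.

[2] T. Jahn, T. Ullrich, F. Voigtlaender. *Sampling numbers of smoothness classes via $\ell^1$-minimization.* J. Complexity 79, 2023.

[3] M. Moeller, S. Stasyuk, T. Ullrich. *Best $m$-term trigonometric approximation in weighted Wiener spaces and applications.* arXiv:2508.07336.

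[4] M. Moeller. *Gelfand and sampling numbers of weighted Wiener spaces.* arXiv:2611.12558.

[5] W. Burstein, A. Iosevich, B. Krause. *Fourier ratio and restricted isometry via entropic descent.* arXiv:2609.22568.

[6] M. A. Iwen. *Combinatorial sublinear-time Fourier algorithms.* Found. Comput. Math. 10, 2010.

[7] Y. Li, V. Nakos. *Deterministic sparse Fourier transform with an $\ell_\infty$ guarantee.* arXiv:1903.00995.

[8] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, D. Kutzarova. *Explicit constructions of RIP matrices and related problems.* Duke Math. J. 159, 2011.

[9] C. Kümmerle, D. G. Mixon. *Explicit restricted isometries with $k=m^{2/3-o(1)}$.* arXiv:2611.14475.

[10] M. Cheraghchi, P. Indyk. *Nearly optimal deterministic algorithm for sparse Walsh–Hadamard transform.* arXiv:1504.07648.

[11] M. Talagrand. *Selecting a proportion of characters.* Israel J. Math. 108, 1998.

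[12] O. Guédon, S. Mendelson, A. Pajor, N. Tomczak-Jaegermann. *Majorizing measures and proportional subsets of bounded orthonormal systems.* Rev. Mat. Iberoam. 24, 2008.

[13] V. Guruswami, J. R. Lee, A. Razborov. *Almost Euclidean subspaces of $\ell_1^N$ via expander codes.* Combinatorica 30, 2010.

[14] E. D. Gluskin. *Norms of random matrices and widths of finite-dimensional sets.* Math. USSR-Sb. 48, 1984.

[15] A. C. Gilbert, M. J. Strauss, J. A. Tropp, R. Vershynin. *One sketch for all: fast algorithms for compressed sensing.* Proc. STOC, 2007.

[16] J. Spencer. *Balancing games.* J. Combin. Theory Ser. B 23, 1977.

[17] N. Nisan, A. Wigderson. *Hardness vs randomness.* J. Comput. System Sci. 49, 1994.

[18] L. Trevisan. *Extractors and pseudorandom generators.* J. ACM 48, 2001.

[19] R. Raz, O. Reingold, S. Vadhan. *Extracting all the randomness and reducing the error in Trevisan's extractors.* J. Comput. System Sci. 65, 2002.

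[20] A. Ta-Shma, C. Umans, D. Zuckerman. *Lossless condensers, unbalanced expanders, and extractors.* Combinatorica 27, 2007.

[21] M. Ajtai, H. Iwaniec, J. Komlós, J. Pintz, E. Szemerédi. *Construction of a thin set with small Fourier coefficients.* Bull. London Math. Soc. 22, 1990.

[22] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

[23] D. Dũng. *B-spline quasi-interpolant representations and sampling recovery of functions with mixed smoothness.* J. Complexity 27, 2011.

[24] V. D. Nguyen, V. K. Nguyen, W. Sickel. *s-Numbers of embeddings of weighted Wiener algebras.* J. Approx. Theory 279, 2022.
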